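# A SHARP LOGARITHMIC LAW FOR MEMORY CHANGE IN ISOLATED ACYCLIC LEARNING MACHINES

Claude

*Autonomous unpublished manuscript*

**1. *Introduction.*—** This note determines how far the memory of a learning machine can move after all inputs have ceased, when the graph of the machine has no directed cycles. The machines are those of Grossberg.¹ His simplest one, now called the outstar, sends edges from one vertex to several others. He states that when it is left alone, each of its associations moves monotonically to a limit. He also warns that other geometries can remember differently.

Acyclic graphs are the natural class to which one would try to extend this limit theorem. No signal in such a graph returns to its origin, and in isolation every output decays exponentially. Grossberg's later pattern-learning theorems²˒³ treat related systems in which one set of vertices samples a pattern on another. For networks with fixed weights, Hirsch⁴ gives conditions under which convergence passes down a cascade, and acyclic threshold-linear networks cannot oscillate.⁵

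We show that the associations of an isolated machine always converge at depth one, but need not converge at depth two. Their motion nevertheless obeys an exact law. In an isolated acyclic machine of depth $d$, the associations at a vertex travel a distance at most $d\log T+O(1)$ by time $T$, measured in the Funk metric.⁶ Conversely, suppose that $d\ge2$ and that correlations decay more than twice as fast as outputs. Then *every* continuously differentiable curve of positive probability vectors which is periodic in $\log t$ and respects this bound is followed forever, to any prescribed accuracy, by some isolated acyclic machine of depth $d$.

The construction finds a Lotka–Volterra system inside the machine. Such systems are known to display very general dynamics,⁷ and obtaining their cycles by Hopf bifurcation is classical.⁸ The work here is to realize the needed systems in an acyclic graph, and to do so with no loss in the constant $d$. We know of no earlier result of this kind for these machines.

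**2. *The Nonlinear Systems.*—** Fix $\alpha,\beta,u>0$ and $\tau\ge0$. Let $P=\|p_{jk}\|$ be a nonnegative square matrix with row sums 0 or 1. Its graph has an edge $j\to k$ when $p_{jk}>0$. The equations of ref. 1 are

$$\dot x_k(t)=-\alpha x_k(t)+\beta\sum_jx_j(t-\tau)y_{jk}(t)+I_k(t),\tag{1}$$

$$y_{jk}=p_{jk}z_{jk}\Big[\sum_mp_{jm}z_{jm}\Big]^{-1},\tag{2}$$

$$\dot z_{jk}(t)=-uz_{jk}(t)+\beta x_j(t-\tau)x_k(t).\tag{3}$$

The *associations* $y_{jk}$ and the correlations $z_{jk}$ are defined on edges only. Initial data are always taken with $x_k$ continuous and nonnegative on $[-\tau,0]$ and with $z_{jk}(0)>0$.

The machine is *isolated* if all $I_k(t)$ vanish for $t\ge0$. It is *acyclic of depth $d$* if its graph has no directed cycle and its longest directed path has $d$ edges.

Put

$$\xi_k=e^{\alpha t}x_k,\qquad\zeta_{jk}=e^{2\alpha t}z_{jk},\qquad\beta_*=\beta e^{\alpha\tau},\qquad\sigma=u-2\alpha.$$

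An isolated machine then obeys the autonomous system

$$\dot\xi_k=\beta_*\sum_j\xi_j(t-\tau)y_{jk},\qquad\dot\zeta_{jk}=-\sigma\zeta_{jk}+\beta_*\xi_j(t-\tau)\xi_k,\tag{4}$$

with $\zeta$ in place of $z$ in (2). Each $\xi_k$ is nondecreasing for $t\ge0$. At depth $d$, induction along the graph gives $\xi_k=O(t^d)$. The substitution $(x,z)\to(Mx,M^2z)$, $M>0$, takes solutions to solutions and leaves $y$ unchanged.

For a curve $Y$ of positive probability vectors, define the *Funk length*

$$L(Y;a,b)=\int_a^b\max_k\big(-\dot Y_k/Y_k\big)\,dt.$$

The integrand is the largest relative rate at which any component is being lost. Clearly

$$L(Y;a,b)\ge\max_k\log\big[Y_k(a)/Y_k(b)\big].\tag{5}$$

**3. *Mathematical Results.*—** The first theorem holds for all rate constants, time lags, and initial data.

THEOREM 1. *Consider an isolated acyclic machine of depth $d$.*

(a) *Let $S$ be a nonempty set of successors of a vertex $j$, and let $Y_k=y_{jk}/\sum_{m\in S}y_{jm}$ for $k\in S$. Then*

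$$L(Y;0,T)\le d\log T+O(1)\qquad(T\to\infty).$$

(b) *If $d=1$, or if $u<2\alpha$, then every $y_{jk}(t)$ has a limit.*

Now let $\Gamma(s)$ be a $C^1$ curve of positive probability vectors in $\mathbb R^r$, $r\ge2$, with period $\ell$. Call $\Gamma$ *traceable at depth $d$* if, for every $\delta>0$, there is an isolated acyclic machine of depth $d$ having a vertex 0 with exactly $r$ successors, and having a solution whose vector $y_0$ of associations at that vertex satisfies

$$\limsup_{t\to\infty}|y_0(t)-\Gamma(\log t)|\le\delta.\tag{6}$$

The matrix $P$ and its size may depend on $\Gamma$ and $\delta$. The constants $\alpha,\beta,u,\tau$ are prescribed in advance.

THEOREM 2. *Let $u>2\alpha$, $\tau\ge0$, and $d\ge2$. Then $\Gamma$ is traceable at depth $d$ if and only if*

$$L(\Gamma;0,\ell)\le d\,\ell.\tag{7}$$

*When (7) holds, the machine can be chosen so that (6) holds on a nonempty open set of initial data. This set can be reached from any initial data by continuous nonnegative inputs of finite duration, with inputs allowed at every vertex.*

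These theorems determine how often a machine can change its prediction. Fix two edges $j\to k$, $j\to m$, and a number $\lambda>1$. Let $N_\lambda(T)$ count the passages of $y_{jk}/y_{jm}$, in either direction, between $(0,1/\lambda]$ and $[\lambda,\infty)$ during $[0,T]$.

THEOREM 3. *Let $u>2\alpha$ and $\tau\ge0$. Then*

$$\sup\ \limsup_{T\to\infty}\frac{N_\lambda(T)}{\log T}=\begin{cases}0,&d=1,\\ d/\log\lambda,&d\ge2,\end{cases}$$

*where the supremum is over isolated acyclic machines of depth $d$, their initial data, and such pairs of edges. The same holds with $\liminf$ in place of $\limsup$.*

Theorem 1 is proved in §4. The construction occupies §§5–6, and Theorems 2 and 3 are proved in §7.

**4. *The Upper Bounds.*—** *Proof of Theorem 1(a).* If $\xi_j(t-\tau)=0$ for all $t\ge0$, then $Y$ is constant. Otherwise all $\eta_k=p_{jk}\xi_k$, $k\in S$, are positive from some time $t_1$ on. By (4),

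$$\frac{\dot Y_k}{Y_k}=A(t)\Big(\frac{\eta_k}{Y_k}-\sum_{m\in S}\eta_m\Big),\qquad A(t)=\frac{\beta_*\xi_j(t-\tau)}{\sum_{m\in S}p_{jm}\zeta_{jm}}\ge0.$$

This attraction of the associations toward the relative outputs is the mechanism of Grossberg's ratio theorems. It shows that an index which minimizes $\eta_k/Y_k$ also maximizes $-\dot Y_k/Y_k$.

The function $M=\min_k\eta_k/Y_k$ is locally Lipschitz. For almost every $t\ge t_1$, a minimizing index $k$ gives

$$\frac{\dot M}{M}=\frac{\dot\eta_k}{\eta_k}-\frac{\dot Y_k}{Y_k}\ge\max_m\Big(-\frac{\dot Y_m}{Y_m}\Big).$$

Also $M\le\sum_k\eta_k=O(t^d)$. Integration proves (a). ∎

*Proof of Theorem 1(b).* If $\sigma<0$, the derivative of $e^{\sigma t}\zeta_{jk}$ is nonnegative and integrable. These functions therefore have positive limits, and the $y_{jk}$ converge.

Let $\sigma\ge0$ and $d=1$. We adapt the relative-entropy argument for the iteration of Cover and of Csiszár and Tusnády.⁹

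Every edge leads from a source $j$ to a sink $k$, and $a_j=\beta_*\xi_j(t-\tau)$ is constant for $t\ge\tau$. A source with $a_j=0$ has constant associations thereafter. Discard such sources, and any sinks left without predecessors. If anything remains, rescale and translate time so that $\sum_ja_j=1$, all $\xi_k>0$, and $\sum_k\xi_k=t$ for $t\ge t_1>0$.

Put $Z(t)=\int_0^te^{-\sigma(t-v)}v\,dv$. Choose positive solutions of $\dot Z_k=-\sigma Z_k+\xi_k$ on $[t_1,\infty)$ whose sum is $Z$. Then $\zeta_{jk}-a_jZ_k=O(e^{-\sigma t})$. The function $Z_k$ is bounded away from zero if $\sigma>0$, and grows at least linearly if $\sigma=0$. In both cases

$$\zeta_{jk}=a_jZ_k\,(1+O(1/t)).$$

Hence the probability vectors $\theta=(\xi_k/t)$ and $w=(Z_k/Z)$ satisfy

$$t\dot\theta_k=w_kG_k(w)(1+O(1/t))-\theta_k,\qquad\rho\,t\dot w_k=\theta_k-w_k,\tag{8}$$

where

$$G_k(w)=\sum_j\frac{a_jp_{jk}}{(Pw)_j},\qquad\rho(t)=\frac{Z}{t^2}=\int_0^1e^{-\sigma t(1-v)}v\,dv.$$

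Note that $\rho$ is nonincreasing.

Let $q$ maximize the concave function $F(w)=\sum_ja_j\log(Pw)_j$ on the simplex. Then $G_k(q)=1$ whenever $q_k>0$. For each such $k$, apply Jensen's inequality to $\log G_k(w)$ with weights $a_jp_{jk}/(Pq)_j$. Summing with weights $q_k$ gives

$$\sum_kq_k\log G_k(w)\ge F(q)-F(w).$$

Let $D(q\|w)=\sum_kq_k\log(q_k/w_k)$ and $\phi(v)=v-1-\log v\ge0$, and put

$$V_q=D(q\|\theta)+\rho D(q\|w)\ge0.$$

From (8), the last inequality, and $1-v\le-\log v$, we obtain

$$t\dot V_q\le-[F(q)-F(w)]-\sum_kq_k\,\phi(\theta_k/w_k)+O(1/t).\tag{9}$$

Thus $V_q$ has a limit for every maximizer $q$, and the two nonpositive terms in (9) are integrable against $dt/t$.

The maximizers form a convex set, so we may choose $q$ with support containing that of every other maximizer. Along some sequence of times tending to infinity, $w$ tends to a maximizer $w^\infty$, and $\theta_k/w_k\to1$ on the support of $q$. Since $\theta$ is a probability vector, it also tends to $w^\infty$ along this sequence.

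The limit of $V_{w^\infty}$ is therefore zero, whence $\theta(t)\to w^\infty$. The second equation in (8), with $\rho\le\frac12$, now gives $w(t)\to w^\infty$. Since $(Pw^\infty)_j>0$, it follows that $y_{jk}\to p_{jk}w_k^\infty/(Pw^\infty)_j$. ∎

**5. *Logarithmic Time.*—** From now on $\sigma>0$ and $d\ge2$. A bar denotes the mean of a periodic function.

A *stable cycle* of a smooth autonomous system is a nonconstant periodic solution whose Floquet multipliers, apart from the trivial one, lie inside the unit circle. Nearby solutions converge exponentially to its translates. Hence the derivative of the flow is bounded near the cycle, uniformly in forward time.

The nonlinear variation-of-constants formula then gives the following standard estimate. Let $v^*$ be a stable cycle of $dv/ds=G(v)$, and let $dv/ds=G(v)+e(s)$ on $[s_0,s_1]$. Then

$$\sup_{[s_0,s_1]}|v-v^*|\le C\Big(|v(s_0)-v^*(s_0)|+\int_{s_0}^{s_1}|e|\,ds\Big)\tag{10}$$

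whenever the right side is sufficiently small. Neither $C$ nor the required smallness depends on $s_0$ or $s_1$.

Consider an acyclic machine with a special vertex 0, which has no predecessors and has equal weights on its outgoing edges. For every other vertex $j$ that has successors, choose a *principal successor* $j'$, in such a way that $j\mapsto j'$ is one-to-one. For these $j$, put $w_{jk}=p_{jk}/p_{jj'}$ and consider the system

$$\frac{dc_j}{ds}=c_j\big[1+g_j(c)-g_{j'}(c)\big],\qquad g_k(c)=\sum_{j\ne0}w_{jk}c_j.\tag{11}$$

Suppose that (11) has a positive stable cycle $c^*$, and let $\gamma_k$ be the mean of $g_k(c^*)$. Averaging (11) shows that $\gamma_{j'}=\gamma_j+1$. We require

$$\gamma_k<\gamma_{j'}\ \text{ if }j\to k,\ j\ne0,\ k\ne j';\qquad\gamma_k>1\ \text{ if }0\to k.\tag{12}$$

Define

$$\xi_k^*(t)=C_k\exp\int_0^{\log t}g_k(c^*(s))\,ds.$$

The principal edges form disjoint paths. Choose $C_k>0$ freely at the first vertex of each path and at every vertex lying on none. By (11), the remaining constants can be chosen so that

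$$c_j^*(\log t)=\beta_*t\,\xi_j^*(t)/\xi_{j'}^*(t).\tag{13}$$

Finally, for a positive solution of (4), put $h_{jk}=\sigma\zeta_{jk}/(\beta_*\xi_j\xi_k)$.

LEMMA 1. *Assume (12), and let $K>1$ and $\delta>0$. There is an $\eta>0$ such that the following holds for all large $t_0$. Suppose that a solution of (4) starting at time $t_0$ has*

$$|\log(\xi_k(t_0)/\xi_k^*(t_0))|<\eta$$

*for all $k$, and that the numbers $h_{jk}(t_0)$ and $\xi_k(t)/\xi_k(t_0)$, $t_0-\tau\le t\le t_0$, all lie in $(1/K,K)$. Then $|\log(\xi_k/\xi_k^*)|<\delta$ for all $t\ge t_0$, and $h_{jk}\to1$.*

*Proof.* Work on the maximal interval starting at $t_0$ on which all $|\log(\xi_k/\xi_k^*)|\le1$ and all $h_{jk}\in[1/(4K),4K]$. The constants below do not depend on this interval or on $t_0$.

On this interval, $\xi_k$ lies between two positive multiples of $t^{\gamma_k}$. For $j\ne0$,

$$y_{jk}=\frac{w_{jk}h_{jk}\xi_k}{\sum_mw_{jm}h_{jm}\xi_m}\le C\,\frac{\xi_k}{\xi_{j'}}.\tag{14}$$

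If $0\to k$, vertex 0 contributes $O(t^{-\gamma_k})$ to $\dot\xi_k/\xi_k$. Hence $0\le\dot\xi_k/\xi_k\le C/t$ for all $k$.

For large $t_0$, the ratio $\xi_j(t-\tau)/\xi_j(t)$ therefore lies in $[1/(2K),K]$, and it equals $1+O(1/t)$ when $t\ge t_0+\tau$. Moreover

$$\dot h_{jk}=\sigma\Big(\frac{\xi_j(t-\tau)}{\xi_j(t)}-h_{jk}\Big)+O(1/t).$$

It follows that $h_{jk}$ stays in $[1/(3K),2K]$, and that

$$h_{jk}=1+O\big(t^{-1}+e^{-\sigma(t-t_0)}\big).$$

Choose $\kappa\in(0,1)$ smaller than every gap in (12). Put $s=\log t$ and $c_j=\beta_*t\xi_j/\xi_{j'}$. The principal term dominates the denominator in (14), so (4) gives

$$\frac{d\log\xi_k}{ds}=g_k(c)+O\big(t^{-\kappa}+e^{-\sigma(t-t_0)}\big).\tag{15}$$

The absolute value of the error has integral $O(t_0^{-\kappa})$ with respect to $s$. Thus $\log c$ satisfies the logarithmic form of (11) with an error of that total size. By (10),

$$|\log c-\log c^*|\le C(\eta+t_0^{-\kappa}).$$

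Write (11) as $d\log c/ds=\mathbf 1+Ac$. The matrix $A$ is invertible. Indeed, if $p\ne0$ and $p^TA=0$, then $p^T\log c$ has the same constant derivative along every positive solution. This derivative is zero because $c^*$ is periodic. The resulting first integral would be constant on the open basin of the cycle, which is impossible.

Subtracting the equations for $\log c$ and $\log c^*$ and integrating now gives

$$\Big|\int_{\log t_0}^s(c-c^*)\,ds\Big|\le C(\eta+t_0^{-\kappa}).$$

By (15), a bound of the same form holds for $|\log(\xi_k/\xi_k^*)|$. For small $\eta$ and large $t_0$, this is less than $\min(\delta,1)$. The maximal interval is therefore $[t_0,\infty)$, and the lemma follows. ∎

System (11) contains feedback, although the graph does not. A signal arriving at $j'$ increases the denominator in (14), and so weakens every other edge leaving $j$. We next describe a class of systems that can be built in this way.

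A *circuit* has finitely many units, divided into *excitors* $\mathcal A$ and *inhibitors* $\mathcal B$. Each inhibitor has a positive integer *rank*. The equations are

$$\frac{dc_j}{ds}=c_j\Big[b_j-c_j+\sum_{i\in\mathcal A}a_{ij}c_i-\sum_{i\in\mathcal B}a_{ij}c_i\Big],\tag{16}$$

with $b_j$ real and $a_{ij}\ge0$. An excitor acts only on inhibitors. An inhibitor acts only on excitors and on inhibitors of higher rank.

Given a positive stable cycle $c^*$ of (16), let $E_j$ be the mean of the first sum along it. The circuit *fits in depth $d$* if

$$b_j\le d-1\quad(j\in\mathcal A);\qquad E_j\le\tfrac12,\quad b_j+E_j<d\quad(j\in\mathcal B).\tag{17}$$

LEMMA 2. *Let a circuit with a positive stable cycle $c^*$ fit in depth $d$. Let $k=1,\dots,r$ label inhibitors of a common rank on which no excitor acts, and let $C_1,\dots,C_r>0$. Then there is an acyclic machine of depth $d$ with the following property. For each $\delta>0$, on a nonempty open set of initial data, the isolated machine satisfies (6) with*

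$$\Gamma_k(s)=\frac{C_k/c_k^*(s)}{\sum_{m=1}^rC_m/c_m^*(s)}.\tag{18}$$

*This open set can be reached as in Theorem 2.*

*Proof.* Add an excitor $\mathfrak a$, and an inhibitor $\mathfrak b$ of rank 0 with $E_{\mathfrak b}=0$. Assign to each inhibitor a number $\gamma_j\in(d-\frac32,d-1)$ which depends only on its rank and strictly decreases with rank. By (17), these numbers can be taken so close to $d-1$ that $1+\gamma_j\ge b_j+E_j$ for every original inhibitor. For the original units, put

$$f_j=d-1-b_j\quad(j\in\mathcal A),\qquad f_j=1+\gamma_j-E_j-b_j\quad(j\in\mathcal B).$$

These numbers are nonnegative.

For each unit $j$, including $\mathfrak a$ and $\mathfrak b$, take a vertex $j$ and a sink $j'$, joined by a principal edge of weight 1. Precede each excitor by a private path of $d-2$ principal edges of weight 1. Add the following edges, omitting those of weight zero.

| Edge | Range | Weight $w$ |
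|---|---|---|
| $i\to j$ | original excitor $i$, original inhibitor $j$ | $a_{ij}$ |
| $i\to j'$ | original inhibitor $i$, original unit $j\ne i$ | $a_{ij}$ |
| $\mathfrak a\to j$ | every inhibitor $j$ | $(\gamma_j-E_j)/(d-1)$ |
| $\mathfrak b\to j'$ | original unit $j$ | $f_j/(1+\gamma_{\mathfrak b})$ |

Join a new vertex 0 with equal weights to $1',\dots,r'$, and normalize the nonzero rows to obtain $P$. After leaving a private path, a directed path meets at most one inhibitor and then a sink. The graph is therefore acyclic of depth $d$.

In (11), the variables on the private paths, together with $c_{\mathfrak a}$ and $c_{\mathfrak b}$, form a closed triangular system of logistic equations. It has an exponentially stable equilibrium with values $1,2,\dots,d-2$ along each private path, and with $c_{\mathfrak a}=d-1$ and $c_{\mathfrak b}=1+\gamma_{\mathfrak b}$. At these values the remaining equations are exactly (16). The variational equation is block triangular, so we have a stable cycle of (11).

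The mean of $g_j$ is $d-2$ for an excitor, and is the chosen $\gamma_j$ for an inhibitor. We can now check (12).

- An edge from an excitor $i$ to an inhibitor $j$ has $\gamma_j<d-1=\gamma_{i'}$.
- A nonprincipal edge $i\to j'$ from an inhibitor has $\gamma_j<\gamma_i$, and so $\gamma_{j'}<\gamma_{i'}$.
- The successors of 0 have $\gamma_{k'}=1+\gamma_k>1$.

For $k=1,\dots,r$, the functions $g_k$ all equal the same constant $\gamma$ along the cycle. By (13),

$$\xi_{k'}^*(t)=\beta_*t^{1+\gamma}C_k/c_k^*(\log t).$$

Since $y_{0k'}$ is proportional to $h_{0k'}\xi_{k'}$, Lemma 1 gives (6) and (18). Translating $t_0$ to 0 does no harm, because $\log(t+t_0)-\log t\to0$. The conditions of Lemma 1 define an open set of data, which we enlarge by the scalings $(x,z)\to(Mx,M^2z)$.

It remains to reach this set. Put $x_k^0=\xi_k^*(t_0)$. If $K$ is large in terms of $\alpha,u,\tau$, the set contains every state with constant history $x=Mx^0$ and with $z_{jk}=\beta M^2x_j^0x_k^0/u$. We prescribe $x(t)$ in three stages and read the inputs from (1).

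First raise $x$ linearly to a multiple of $x^0$ which exceeds it in every coordinate. The inputs are nonnegative if this is done quickly enough.

Next put $x=\varphi(t)x^0$, with $\varphi$ growing at an exponential rate large enough to keep the inputs nonnegative. After a time $\tau$, all the quantities $z_{jk}/(x_j^0x_k^0)$ obey the same equation

$$\dot z=-uz+\beta\varphi(t-\tau)\varphi(t).$$

They therefore come within a factor 2 of each other, and they stay so however $\varphi>0$ is continued. From then on, as in (14), $\sum_jx_j^0y_{jk}\le Cx_k^0/t_0$.

Finally hold $\varphi$ constant. If $t_0\ge C\beta/\alpha$, the required inputs are still nonnegative. The state converges to one of those described above, and so enters the open set in finite time. At that time turn the inputs off. Since the set is open, the finitely many jumps in the inputs can be smoothed. ∎

**6. *Clocks and Pulses.*—** We now construct circuits. If $c(s)$ solves (16), then $\varepsilon c(\varepsilon s)$ solves it with each $b_j$ replaced by $\varepsilon b_j$. Thus any stable cycle can be slowed down until its circuit fits in depth $d$. The difficulty is to recover full speed from so slow a clock. We do this by making it emit very narrow pulses at prescribed phases.

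LEMMA 3. *There is a circuit with one excitor $0$ and three inhibitors $1,2,3$, of ranks $1,2,3$, which has a positive stable cycle $\chi$ of period $2\pi$ with the following property. For every $\theta_0$ there are $a_1,a_2,a_3\ge0$ such that $\sum a_j\bar\chi_j\le\frac12$ and*

$$K^{-1}(\theta-\theta_0)^2\le\int_{\theta_0}^{\theta}\sum_{j=1}^3a_j(\chi_j-\bar\chi_j)\le K(\theta-\theta_0)^2\tag{19}$$

*for $|\theta-\theta_0|\le\pi$. The constant $K$ is independent of $\theta_0$.*

*Proof.* Let $S(v_0,v_1,v_2,v_3)=(-v_3,v_0,-v_1,-v_2)$ and $J=-\mathrm{Id}+\omega S$, where $\omega>0$. With $c_j=e^{v_j}$, the system

$$dv/ds=J(e^v-\mathbf 1)$$

is a circuit of the stated type. Exponentials and products of vectors are taken componentwise.

The matrix $S$ is orthogonal and $S^4=-\mathrm{Id}$. At $\omega=\sqrt2$, the normal matrix $J$ has eigenvalues $\pm i$ and $-2\pm i$. The first pair crosses the imaginary axis transversally as $\omega$ increases. An eigenvector for $i$ is

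$$q=(e^{i\pi/4},\,1,\,e^{3i\pi/4},\,-i).$$

With $\langle v,w\rangle=\sum\bar v_jw_j$, the normalized adjoint eigenvector is $p=q/4$. (On complex vectors the bar means conjugation.)

The second and third derivatives of the field at 0 are $B(v,w)=J(vw)$ and $C(v,w,z)=J(vwz)$. The first Lyapunov coefficient is¹⁰

$$l_1=\tfrac12\operatorname{Re}\big\langle p,\ C(q,q,\bar q)-2B(q,J^{-1}B(q,\bar q))+B(\bar q,(2i-J)^{-1}B(q,q))\big\rangle.$$

We have $q\bar q=\mathbf 1$ and $\langle p,Jv\rangle=i\langle p,v\rangle$. Hence the first two terms are purely imaginary, and the third is $\frac i4\langle q^2,(2i-J)^{-1}Jq^2\rangle$. Decomposing $q^2$ into orthogonal eigenvectors $(q^2)_\lambda$ of $J$ gives

$$l_1=\frac14\sum_\lambda\|(q^2)_\lambda\|^2\,\frac{\operatorname{Re}\lambda}{|2i-\lambda|^2}.$$

Now $q^2=(i,1,-i,-1)$, and the first component of $(S^2-\sqrt2S+\mathrm{Id})q^2$ is $-\sqrt2$. Thus $q^2$ is not in the span of $q$ and $\bar q$, and $l_1<0$.

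The Hopf theorem gives a stable cycle for $\omega$ slightly greater than $\sqrt2$. Rescale it to have period $2\pi$, and call it $\chi$. For a suitable phase and amplitude $A=A(\omega)>0$, the functions $(\chi_j-\bar\chi_j)/A$ tend in $C^1$ to $\operatorname{Re}(q_je^{i\theta})$ as $\omega\downarrow\sqrt2$.

The numbers $q_1$ and $q_3$ span $\mathbb C$ over $\mathbb R$, and $q_1+\sqrt2q_2+q_3=0$. Every complex number of modulus 1 is therefore a combination of $q_1,q_2,q_3$ with coefficients in a fixed interval $[1,C]$. So there are combinations of the $(\chi_j-\bar\chi_j)/A$, $j=1,2,3$, with such coefficients, which are $C^1$-close to $\sin(\theta-\theta_0)$ and to $\cos(\theta-\theta_0)$.

Subtract a small multiple of the second combination from the first, so that the result $U$ vanishes at $\theta_0$. Its coefficients remain positive. Uniformly in $\theta_0$,

$$\int_{\theta_0}^\theta U=1-\cos(\theta-\theta_0)+o(1)(\theta-\theta_0)^2\qquad(\omega\downarrow\sqrt2).$$

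Fix $\omega$ close to $\sqrt2$, and multiply all the coefficients by one small constant. This gives the lemma. ∎

For large $\Pi$, the *clock of period $\Pi$* is the circuit of Lemma 3, slowed down so that its cycle is $\varepsilon\chi(\varepsilon s)$ with $\varepsilon=2\pi/\Pi$. It fits in depth $d$.

Further units will be attached one at a time, and none will act on an earlier unit. Along the existing cycle, a new unit obeys $dc/ds=c(\varrho(s)-c)$, where its *drive* $\varrho$ has period $\Pi$. Suppose that $\bar\varrho>0$, and let $R$ be a primitive of $\varrho$. Then there is a positive periodic solution

$$c=\frac{e^R}{W}=\frac{d\log W}{ds},\qquad W(s)=\int_{-\infty}^se^{R(v)}\,dv.\tag{20}$$

It satisfies $\bar c=\bar\varrho$ and $c\le\max\varrho$. The new Floquet multiplier is $e^{-\Pi\bar\varrho}<1$, so the enlarged cycle is stable. We need two consequences of (20).

(i) *If $\bar\varrho=1/\Pi$, then $c$ is within a factor $e$ of a constant multiple of $\exp[R(s)-s/\Pi]$.* This holds because $W$ is increasing and $W(s)e^{-s/\Pi}$ is periodic.

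(ii) *Write $R^\sharp(s)=\max_{v\le s}R(v)$. If $\bar\varrho\ge1/\Pi$ and $|\varrho|\le\Pi$, then $\log W=R^\sharp+O(\log\Pi)$.* Summing over periods gives $W\le2\Pi e^{R^\sharp}$. Integrating over an interval of length $1/\Pi$ that ends at a maximizing point gives $W\ge e^{R^\sharp-1}/\Pi$.

LEMMA 4. *Let $0<\delta<1$. For all sufficiently large $\Pi$ and every $s_0$, one can attach to the clock an excitor, an inhibitor of rank 4, and an inhibitor of rank 5, preserving (17) and the stability of the cycle. The last unit has all but a fraction $\Pi^{-2}$ of its integral over a period within distance $\delta$ of $s_0$ modulo $\Pi$.*

*Proof.* Take $\theta_0=\varepsilon s_0$ in Lemma 3, and translate so that $s_0=0$. All constants below are independent of $s_0$ and $\Pi$.

*The first unit makes a broad pulse.* Give the excitor the drive

$$\frac1\Pi-\sum_ja_j\big(\chi_j(\varepsilon s)-\bar\chi_j\big).$$

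Its constant term is at most $\frac12+1/\Pi\le d-1$. Let $f$ be its periodic solution, divided by its mean. By (i) and (19), with a new constant $K$,

$$K^{-1}\sqrt\Pi\,e^{-Ks^2/\Pi}\le f(s)\le K\sqrt\Pi\,e^{-s^2/(K\Pi)}\qquad(|s|\le\Pi/2).$$

Thus there is a fixed $\kappa\in(0,\frac12)$ such that, for large $\Pi$,

$$f-1\ge\kappa\sqrt\Pi\ \text{ for }|s|\le\sqrt\Pi,\qquad f<\kappa\ \text{ for }\Pi^{2/3}\le|s|\le\Pi/2.\tag{21}$$

The function $H(s)=\int_0^s(f-1)$ is periodic. Define

$$\mu=\max_{0\le s\le\Pi-\sqrt\Pi}\frac{H(s)}{\Pi-s}.$$

Since $H(\sqrt\Pi)\ge\kappa\Pi$, we have $\mu\ge\kappa$. Since $H(\Pi-\sqrt\Pi)\le-\kappa\Pi$ and $H'\ge-1$, we have

$$H(s)\le\Pi-s-\kappa\Pi\qquad(0\le s\le\Pi-\sqrt\Pi).$$

Therefore $\mu\le1-\kappa$, and the maximum is attained at an interior point $s_1<(1-\kappa)\Pi$. At that point $f(s_1)=1-\mu\ge\kappa$, so $s_1<\Pi^{2/3}$ by (21).

Put $Q(s)=H(s)+\mu s$, so that $Q(s+\Pi)=Q(s)+\mu\Pi$. By the definition of $\mu$, and because $H\le0$ on $[\Pi-\sqrt\Pi,\Pi]$, we have $Q\le\mu\Pi$ on $[0,\Pi]$. Equality holds at $s_1$. Hence

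$$Q^\sharp(0)=0,\qquad Q^\sharp=\mu\Pi\ \text{ on }[s_1,\Pi].$$

The function $\Phi(s)=Q(s)-2Q^\sharp(s)+\mu s$ is periodic, and $\Phi(0)=0$. We claim that, for large $\Pi$,

$$\Phi(s)\le-\tfrac12\kappa\delta\sqrt\Pi\qquad(\delta\le s\le\Pi-\delta).\tag{22}$$

There are three ranges to check.

- On $[\delta,\Pi^{2/3}]$, we have $\Phi\le-Q^\sharp+\mu s\le-\kappa\sqrt\Pi\min(s,\sqrt\Pi)+s$.
- On $[\Pi^{2/3},\Pi-\sqrt\Pi]$, we have $\Phi\le-\mu(\Pi-s)\le-\kappa\sqrt\Pi$.
- On $[\Pi-\sqrt\Pi,\Pi-\delta]$, we have $\Phi=H-2\mu(\Pi-s)\le H\le-\kappa\delta\sqrt\Pi$.

Each bound implies (22) on its range.

*The second unit computes the running maximum.* Give the inhibitor of rank 4 the drive

$$\tfrac12Q'=\tfrac12(f-1+\mu),$$

whose mean is $\mu/2$. Call its periodic solution $c_{\rm II}$. By (ii), $c_{\rm II}$ has a primitive equal to $\frac12Q^\sharp+O(\log\Pi)$.

*The third unit makes the narrow pulse.* Give the inhibitor of rank 5 the drive

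$$\tfrac12Q'-2c_{\rm II}+\tfrac12\mu+1/\Pi,$$

whose mean is $1/\Pi$. Both inhibitors have $E_j=\frac12$ and $b_j<1$, so (17) holds. By (i), the periodic solution $c_{\rm III}$ of the last unit satisfies

$$\log\big[c_{\rm III}(s)/c_{\rm III}(0)\big]=\tfrac12\Phi(s)+O(\log\Pi).$$

By (22), its integral over $[\delta,\Pi-\delta]$ is at most $c_{\rm III}(0)\,\Pi^Ce^{-\kappa\delta\sqrt\Pi/4}$.

On the other hand, $c_{\rm III}$ and its drive are both $O(\sqrt\Pi)$. Hence $|d\log c_{\rm III}/ds|\le\Pi$, and the integral over a whole period is at least $c_{\rm III}(0)/(e\Pi)$. The ratio of the two integrals is less than $\Pi^{-2}$ for large $\Pi$. ∎

**7. *Tracing a Curve.*—** *Proof of Theorem 2: necessity.* Suppose that $\Gamma$ is traceable. Fix a partition $0=s_0<\dots<s_m=\ell$, and put

$$\Sigma=\sum_{i=1}^m\max_k\log\big[\Gamma_k(s_{i-1})/\Gamma_k(s_i)\big].$$

Given $\eta>0$, take $\delta$ sufficiently small in (6). By (5), the length of $y_0$ on $[e^{N\ell},e^{(N+1)\ell}]$ is at least $\Sigma-\eta$ for every large integer $N$. Theorem 1(a) gives $\Sigma-\eta\le d\ell$. Let $\eta\to0$ and then refine the partition. Since $\Gamma$ is $C^1$, the sums $\Sigma$ tend to $L(\Gamma;0,\ell)$, and (7) follows.

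*Sufficiency.* Replacing $\Gamma_k$ by $(1-\theta)\Gamma_k+\theta/r$ multiplies the length by at most $(1-\theta)/(1-\theta+\theta/r)<1$. As $\theta>0$ may be arbitrarily small, we may assume that (7) is strict. Put

$$v(s)=\max_k(-\Gamma_k'/\Gamma_k),\qquad m_k(s)=v(s)+\Gamma_k'/\Gamma_k.$$

The functions $m_k$ are continuous and nonnegative, and all have mean $\bar v<d$. Let $M$ be an upper bound for them.

Fix a small $\delta_1>0$, and let $\Pi$ be a large multiple of $\ell$. Divide $[0,\Pi]$ into intervals $J_\nu$ of length at most $\delta_1$. For each $\nu$, use Lemma 4 to attach to one common clock a pulse centered in $J_\nu$. Let $\psi_\nu$ be this pulse, normalized to have integral 1 over a period. Define

$$\tilde m_k=\sum_\nu\Big(\int_{J_\nu}m_k\Big)\psi_\nu.$$

This function also has mean $\bar v$. On the circle of length $\Pi$, the measure $\tilde m_k\,ds$ arises from $m_k\,ds$ by a rearrangement which moves all but a fraction $\Pi^{-2}$ of the mass a distance at most $2\delta_1$. Hence, for all $s$,

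$$\Big|\int_0^s(\tilde m_k-m_k)\Big|\le8M\delta_1+M/\Pi=:\delta_2.\tag{23}$$

Attach $r$ inhibitors of rank 6 with drives $\bar v+\eta-\tilde m_k$, where $0<\eta<d-\bar v$. They have $E_k=0$ and $b_k=\bar v+\eta<d$, so the circuit still fits in depth $d$. This is the only point at which (7) is needed.

Let $U_k(s)=-\int_0^s(\tilde m_k-\bar v)$, a periodic function. By (20), the periodic solutions of the new units satisfy

$$\frac{\eta}{c_k^*(s)}=e^{-U_k(s)}\;\eta\int_0^\infty e^{-\eta w}e^{U_k(s-w)}\,dw.$$

Let $\eta\to0$ with $\Pi$ fixed. The factor following $e^{-U_k(s)}$ tends uniformly to the mean $A_k$ of $e^{U_k}$. Also, by (23),

$$\Big|-U_k(s)-\log\frac{\Gamma_k(s)}{\Gamma_k(0)}-\int_0^s(v-\bar v)\Big|\le\delta_2.$$

Choose $C_k=\eta\Gamma_k(0)/A_k$. For small $\eta$, the function $C_k/c_k^*(s)$ is then within a factor $e^{2\delta_2}$ of

$$\Gamma_k(s)\exp\int_0^s(v-\bar v).$$

The exponential does not depend on $k$, and it cancels in (18). Since $\delta_2$ can be made arbitrarily small, Lemma 2 gives (6), the open set, and its reachability. ∎

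*Proof of Theorem 3.* When $d=1$, Theorem 1(b) gives limits for $y_{jk}$ and $y_{jm}$. Both limits may be zero, however, so we examine their ratio directly. If $a_j=0$ in §4, the ratio is eventually constant.

Otherwise, in the notation of §4, $w\to w^\infty$ and

$$\frac{y_{jk}}{y_{jm}}=\frac{p_{jk}Z_k}{p_{jm}Z_m}\,(1+o(1)).$$

Put $\nu_k=t\dot Z_k/Z_k$. Since $t\dot\theta_k+\theta_k=\dot\xi_k=\ddot Z_k+\sigma\dot Z_k$, equation (8) gives

$$t\dot\nu_k=\rho^{-1}\big[G_k(w^\infty)+o(1)\big]+(1-\sigma t)\nu_k-\nu_k^2.\tag{24}$$

Here $\dot\xi_k\ge0$, and $\dot\xi_k\ge cZ_k/Z$ for large $t$ and some $c>0$. When $\sigma>0$, this gives $\dot\xi_k\ge c'/t$, so that $e^{\sigma t}\dot Z_k\to\infty$. When $\sigma=0$, we have $\dot Z_k=\xi_k$. In either case $\nu_k$ is eventually positive.

If $\sigma>0$, then $\rho^{-1}\sim\sigma t$, and scalar comparison in (24) gives $\nu_k\to G_k(w^\infty)$. If $\sigma=0$, then $\rho=\frac12$, and $\nu_k$ tends to the positive root of $\nu^2-\nu=2G_k(w^\infty)$. Thus the derivative of $\log(Z_k/Z_m)$ with respect to $\log t$ has a limit. If this limit is nonzero, there are finitely many passages. If it is zero, the logarithmic time needed for a passage tends to infinity. In both cases $N_\lambda(T)=o(\log T)$.

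Now let $d\ge2$, and apply Theorem 1(a) with $S=\{k,m\}$. In each passage, one component of $Y$ falls from at least $\lambda/(1+\lambda)$ to at most $1/(1+\lambda)$. By (5), this uses length at least $\log\lambda$. Hence

$$N_\lambda(T)\le\frac{d\log T}{\log\lambda}+O(1).$$

For the reverse inequality, take $\lambda_1>\lambda$ and $r=2$, and define $\Gamma$ by

$$\Gamma_1(s)/\Gamma_2(s)=\lambda_1^{\cos(2\pi s/\ell)},\qquad\ell=(2\log\lambda_1)/d.$$

Its length over a period is $2\log\lambda_1=d\ell$. Theorem 2, with small $\delta$, gives a machine for which

$$N_\lambda(T)\ge\frac{d\log T}{\log\lambda_1}-O(1).$$

Let $\lambda_1\downarrow\lambda$. ∎

**8. *Learning.*—** Grossberg reads the monotone drift of an isolated outstar as reminiscence, a limited improvement of memory after practice has stopped. Theorem 1(b) shows that the drift still settles when any number of sources share their responses in any way. When $u>2\alpha$, one more level is enough to change this. After a finite experiment, the machine can favor response B, then C, then B again, without end, while all its outputs decay exponentially.

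The failure of limits does not need a large machine. Attach to the clock two inhibitors of rank 4, with drives $1$ and $1-c_1(s)$. The first has a constant periodic solution and the second does not. For $u>2\alpha$, Lemma 2 turns this circuit into a machine of depth two with 17 vertices, whose associations fail to converge on an open set of initial data.

Nor does the effect depend on the time lag. The matrices constructed here are independent of $\alpha,\beta,u,\tau$, and each works whenever $u>2\alpha$, including at $\tau=0$. Its source is the normalization (2), which keeps comparing correlations however small they become. Through this comparison, activity at a later vertex changes the way an earlier vertex divides its signal.

Some questions remain. At the boundary $u=2\alpha$ with $d\ge2$, we have proved only the upper bound of Theorem 1(a). We have also not determined the least number of vertices needed for a given accuracy in (6).

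**9. *Summary.*—** In an isolated acyclic Grossberg machine of depth $d$, the associations at a vertex travel a Funk distance at most $d\log T+O(1)$ by time $T$. They converge if $d=1$ or $u<2\alpha$. If $d\ge2$ and $u>2\alpha$, this bound is the only restriction on the positive $C^1$ curves, periodic in $\log t$, that such machines can follow to arbitrary accuracy. In that range, the sharp bound on the number of reversals between odds $\lambda:1$ and $1:\lambda$ is asymptotically $d\log T/\log\lambda$.

---

¹ Grossberg, S., "Nonlinear difference-differential equations in prediction and learning theory," *Proc. Natl. Acad. Sci. USA*, **58**, 1329–1334 (1967).

² Grossberg, S., "On learning and energy-entropy dependence in recurrent and nonrecurrent signed networks," *J. Stat. Phys.*, **1**, 319–350 (1969).

³ Grossberg, S., "Pattern learning by functional-differential neural networks with arbitrary path weights," in *Delay and Functional Differential Equations and Their Applications*, ed. K. Schmitt (New York: Academic Press, 1972).

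⁴ Hirsch, M. W., "Convergent activation dynamics in continuous time networks," *Neural Networks*, **2**, 331–349 (1989).

⁵ Zang, J., S. Liu, P. Helson, and A. Kumar, "Structural constraints on the emergence of oscillations in multi-population neural networks," arXiv:2302.14157, Theorem 1.

⁶ Funk, P., "Über Geometrien, bei denen die Geraden die Kürzesten sind," *Math. Ann.*, **101**, 226–237 (1929).

⁷ Kozlov, V., and S. Vakulenko, "On chaos in Lotka–Volterra systems: an analytical approach," *Nonlinearity*, **26**, 2299–2314 (2013); Andrade, G. P., R. Frongillo, and G. Piliouras, "Learning in matrix games can be arbitrarily complex," arXiv:2103.03405.

⁸ Hofbauer, J., "On the occurrence of limit cycles in the Volterra–Lotka equation," *Nonlinear Anal.*, **5**, 1003–1007 (1981).

⁹ Cover, T. M., "An algorithm for maximizing expected log investment return," *IEEE Trans. Inform. Theory*, **30**, 369–373 (1984); Csiszár, I., and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics and Decisions*, Suppl. **1**, 205–237 (1984).

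¹⁰ Kuznetsov, Yu. A., *Elements of Applied Bifurcation Theory*, 2nd ed. (New York: Springer, 1998), chaps. 3 and 5. The form of the Hopf theorem used here is as follows. Suppose that a simple pair of eigenvalues crosses the imaginary axis transversally, the other eigenvalues have negative real parts, and $l_1<0$. Then a small exponentially attracting cycle exists on the side where the equilibrium is unstable.
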